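# On the logarithmic rate of nonparametric estimation of a pairwise interaction from quadrat counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary repulsive pairwise interaction point process of finite range $R$ is observed in a cube of volume $V$, only through its numbers of points in the cells of a fixed grid of mesh $q$. We prove that every estimator of the interaction function at a point $t\notin q\mathbb Z^d$ with $\|t\|<R/2$ has worst-case error at least of order $(\log V)^{-s}$ over a sufficiently large Hölder ball of smoothness $s$, hard cores being allowed. We also prove that the counts nevertheless determine the activity and the interaction function, in every dimension and however large the cells are. On Hölder balls bounded away from the Poisson case, with activity in a compact subset of $(0,\infty)$, we construct an estimator whose error away from the origin is $O((\log V)^{-\kappa s})$ for every $\kappa<1/2$. No mixing is assumed. Where both bounds apply, the minimax rate is therefore logarithmic, with exponent between $s/2$ and $s$.

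**Keywords:** pairwise interaction point process, quadrat counts, minimax lower bound, identifiability, Ornstein–Zernike equation.

## 1 Introduction

The interaction function $G$ of a pairwise interaction point process can be estimated without a parametric model. Available methods use the Percus–Yevick approximation ([7]), series expansions ([1]), or kernel smoothing of isolated pairs of points (Morsli [14]). Theorem 3.4 of [14] states a Gaussian limit with an error of order $(b_n^dV)^{-1/2}$, where $b_n$ is the bandwidth and $V$ the observed volume. Its proof cuts space into cells of a fixed side and treats the process as a lattice field, but the estimator uses the exact positions inside the cells.

We ask how much of this result survives when the lattice field records only the number of points in each cell. Such quadrat counts are a classical form of spatial data. Lattice approximations of pairwise processes are known when the cells shrink ([2]), and parametric inference from fixed bins is known for Hawkes processes ([5]). The minimax bounds of [13] concern second-order characteristics and exact positions. Henderson's theorem ([8]) recovers the potential from the whole pair correlation function, which is not observed here. To our knowledge, neither identifiability of $G$ nor a lower bound for its estimation was known on a fixed grid. Isolated pairs of counted points give only finitely many linear functionals of $G$.

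We show that consistency survives and that no polynomial rate does. For the lower bound we use hard cores to prevent two perturbed bonds from sharing a point. The counts then see the perturbation only through smooth linear functionals, and moment matching applies, much as in Gaussian deconvolution ([4]). For the converse we extend the isolation device of [6] and [14] from points and pairs to long clusters. The exponential growth rate of tilted cluster weights is unaffected by rounding, and we prove that it equals the Laplace transform of $1-G$ up to a bounded error. This uses the Ornstein–Zernike decomposition (see [12]) and the idea that its irreducible pieces are short (see [3]). The stochastic error is controlled by conditional centring, as in [11].

Section 2 collects notation and known facts. Section 3 states the results, and Section 4 proves them.

## 2 Basic tools

Let $d\ge1$. We write $\|\cdot\|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $o$ for the origin and $B(u,r)$ for a closed ball. An *interaction function of range $R$* is an even measurable $G:\mathbb R^d\to[0,1]$ equal to $1$ outside $B(o,R)$. Thus $G=e^{-g}$ with $0\le g\le\infty$. Put
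$$F=1-G,\qquad M=\int F,\qquad W(x_1,\dots,x_k)=\prod_{a<b}G(x_b-x_a).$$

For $\beta>0$, let $\mathscr G(\beta,G)$ be the set of laws of stationary point processes $\mathbf X$ with Papangelou conditional intensity $\lambda(u,\mathbf x)=\beta\prod_{v\in\mathbf x}G(v-u)$. These laws satisfy the iterated Georgii–Nguyen–Zessin formula ([15]): for measurable $h\ge0$,
$$\mathrm E\sum^{\ne}_{u_1,\dots,u_k\in\mathbf X}h(\mathbf u,\mathbf X\setminus\mathbf u)=\int W(\mathbf u)\,\mathrm E\Big[h(\mathbf u,\mathbf X)\prod_{a=1}^k\lambda(u_a,\mathbf X)\Big]\mathrm d\mathbf u.\tag{2.1}$$
Since $G\le1$, the partition function of a bounded set $\Delta$ is at most $e^{\beta|\Delta|}$ under every boundary condition. Hence
$$\mathbb P(\mathbf X\cap\Delta=\emptyset\mid\mathbf X\setminus\Delta)\ge e^{-\beta|\Delta|}.\tag{2.2}$$

The cells are $Q_i=q(i+[-\frac12,\frac12)^d)$, $i\in\mathbb Z^d$, and $N_i$ is the number of points of $\mathbf X$ in $Q_i$. For a tuple $I=(i_1,\dots,i_k)$, repetitions allowed, put $|I|=k$ and
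$$w_G(I)=\int_{Q_{i_1}\times\dots\times Q_{i_k}}W.$$
Let $\Delta_I$ be the union of the cells at distance at most $R$ from some $Q_{i_a}$. Let $Y_I$ be the number of ways to list all points of $\mathbf X\cap\Delta_I$ as $(u_1,\dots,u_k)$ with $u_a\in Q_{i_a}$. Let $Y_I^0$ be the indicator that $\mathbf X\cap\Delta_I$ is empty. Both are functions of the counts, $Y_I\le k!$, and (2.1) gives
$$\mathrm E\big[Y_I-\beta^{|I|}w_G(I)Y_I^0\mid\mathbf X\setminus\Delta_I\big]=0.\tag{2.3}$$

Given points $x_0,\dots,x_k$, write $F_{ab}=F(x_b-x_a)$. Give a graph $H$ on $\{0,\dots,k\}$ the weight $(-1)^k\prod_{ab\in H}(-F_{ab})$, and let $U(x_0,\dots,x_k)$ be the total weight of the connected graphs. Möbius inversion and Penrose's tree-graph bound ([17], [18, Chapter 4]) give
$$U=(-1)^k\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{S\in\mathcal P}W(x_S),\qquad 0\le U\le\sum_{\mathcal T}\prod_{ab\in\mathcal T}F_{ab}.\tag{2.4}$$
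Here $\mathcal P$ runs over the partitions of $\{0,\dots,k\}$, and $\mathcal T$ over the $(k+1)^{k-1}$ trees on this set.

For a cube $\Delta$, the *free law* in $\Delta$ has density proportional to $\beta^{\#\mathbf x}W(\mathbf x)$ with respect to the unit Poisson process. We use the following facts from the cluster expansion ([10], [18, Chapter 4]). If $e\beta M\le1/2$, the Gibbs law is unique, it is stationary, and it is the local limit of the free laws. Moreover, for measurable $a:\Delta\to[0,1]$,
$$\log\mathrm E_\Delta\prod_{u\in\mathbf X}a(u)=\sum_{k\ge0}\frac{(-1)^k\beta^{k+1}}{(k+1)!}\int_{\Delta^{k+1}}U(x_0,\dots,x_k)\Big(\prod_ja(x_j)-1\Big)\mathrm d\mathbf x.\tag{2.5}$$

## 3 Assumptions and the main results

The data are the counts $(N_i)_{|i|_\infty\le n}$. Their cells form a cube $\Lambda_n$ of volume $V$, and every estimator below is a function of these counts.

For $s>0$, let $\|G\|_{C^s}$ be the usual Hölder norm. It bounds the derivatives up to order $\lceil s\rceil-1$, and the Hölder constants of exponent $s-\lceil s\rceil+1$ of those of top order.

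**Condition $H(s,L)$.** The function $G$ is an interaction function of range $R$, and
$$\|G\|_{C^s}\le L,\qquad L^{-1}\le\beta\le L,\qquad\int(1-G)\ge L^{-1}.$$

The last inequality keeps the model away from the Poisson process. The minimax risk at $t$ is
$$\mathcal R_n(t)=\inf_{\widehat G}\ \sup_{(\beta,G)\text{ satisfying }H(s,L)}\ \sup_{\mathbb P\in\mathscr G(\beta,G)}\mathrm E\,|\widehat G-G(t)|.$$

### 3.1 Lower bound for estimators based on counts

**Theorem 3.1.** *Let $s,\beta,R>0$ and $0<\|t\|<R/2$. There are positive constants $c,L_0,V_0$ and $\rho_0\le1/2$, depending only on $d,s,\beta,R,t$, with the following property. Let $q>0$, $t\notin q\mathbb Z^d$ and $V\ge V_0$, and put*
$$\rho=\min\Big\{\rho_0,\ \min_{i\in\mathbb Z^d}|t-qi|_\infty\Big\},\qquad\varepsilon=c\left(\frac{\rho}{1+\log V/\log(1/\rho)}\right)^s.$$
*Then there are pairs $(\beta,G_0)$ and $(\beta,G_1)$ satisfying Condition $H(s,L_0)$, each with a unique Gibbs law, such that $|G_1(t)-G_0(t)|\ge\varepsilon$ and the two laws of the data are at total variation distance at most $1/V$. In particular, $\mathcal R_n(t)\ge\varepsilon/4$ for $L\ge L_0$.*

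For fixed $q$ the bound has order $(\log V)^{-s}$. Both hypotheses have the same activity, so it also applies to the target $\beta G(t)$ of [14].

The constants do not depend on $q$, so the theorem covers shrinking cells as well. If $q\le V^{-a}$ for some $a>0$, and $t$ is at distance at least $q/4$ from $q\mathbb Z^d$ in the maximum norm, the bound has order $q^s$.

### 3.2 Identifiability and convergence of a nonparametric estimator

The next result needs no smoothness and no relation between $q$ and the range.

**Theorem 3.2.** *Let $q>0$, let $G,\widetilde G$ be interaction functions of finite range, and let $\mathbb P\in\mathscr G(\beta,G)$ and $\widetilde{\mathbb P}\in\mathscr G(\widetilde\beta,\widetilde G)$. If $(N_i)_{i\in\mathbb Z^d}$ has the same law under $\mathbb P$ and $\widetilde{\mathbb P}$, then $\beta=\widetilde\beta$ and $G=\widetilde G$ almost everywhere.*

Now fix $q,R,s,L$. Let $\mathscr I_k$ be the set of tuples of length at most $k+1$ whose cells lie at distance at most $kR$ from $Q_o$. Take
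$$k=\big\lfloor\log V/(\log\log V)^2\big\rfloor.$$
The sets $\Delta_I$, $I\in\mathscr I_k$, lie in one cube of side $O(k)$ made of cells. For large $V$, the window contains $J\ge cV/k^d$ disjoint lattice translates of this cube. Let $\bar Y_I$ and $\bar Y_I^0$ be the averages of $Y_I$ and $Y_I^0$ over these translations, and put
$$S_n(\beta,G)=\max_{I\in\mathscr I_k}\big|\bar Y_I-\beta^{|I|}w_G(I)\bar Y_I^0\big|.$$
Fix a sequence that is dense, for the uniform distance, in the set of pairs satisfying $H(s,L)$. Let $(\widehat\beta_n,\widehat G_n)$ be its first member at which $S_n$ is within $1/V$ of its infimum over that set.

**Theorem 3.3.** *Let $0<\kappa<1/2$ and $t_0>0$. There is $C=C(d,q,R,s,L,\kappa,t_0)$ such that, for $V\ge C$, every $(\beta,G)$ satisfying Condition $H(s,L)$ and every $\mathbb P\in\mathscr G(\beta,G)$,*
$$\mathrm E\sup_{\|t\|\ge t_0}|\widehat G_n(t)-G(t)|\le C(\log V)^{-\kappa s}.$$

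Theorem 3.1 with $\beta=1$ and Theorem 3.3 give the following at once.

**Corollary 1.** *Fix $q>0$ and $t\notin q\mathbb Z^d$ with $\|t\|<R/2$. If $L$ is large enough, then for each $\kappa<1/2$ and all large $V$,*
$$c(\log V)^{-s}\le\mathcal R_n(t)\le C(\log V)^{-\kappa s}.$$

We do not determine the exact exponent. We also prove no lower bound for $\|t\|\ge R/2$, or for classes in which $G$ stays away from zero.

## 4 Proofs

### 4.1 Proof of Theorem 3.1

*Proof.* Constants depend only on $d,s,\beta,R,t$. After permuting coordinates, we may assume that $t_1$ is at distance at least $\rho$ from $q\mathbb Z$. Write $y=(y_1,y')$ with $y'\in\mathbb R^{d-1}$. Let $m$ be the least even integer such that
$$m\ge s+3+6\log V/\log(1/\rho).$$

*Step 1: the two interaction functions.* Fix $r>0$ such that the five balls $B(jt,4r)$, $j=-2,\dots,2$, are disjoint, lie in $B(o,R)$, and have total volume at most $1/(2e\beta)$. We take $\rho_0\le\min(r,1/2)$.

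We use a standard cutoff ([9, Section 1.4]). Convolve the indicator of $B(o,3r)$ with a fixed smooth even probability density supported in $B(o,r/2)$. Then convolve it $m$ times with the uniform law on the centred segment of length $r/m$ along the first axis. The resulting even function $\chi$ equals $1$ on $B(o,2r)$ and vanishes outside $B(o,4r)$. Its $C^s$ norm is bounded independently of $m$, and $|\partial_1^j\chi|\le(2m/r)^j$ for $j\le m$. Set
$$G_0(x)=1-\chi(x)-\chi(x-2t)-\chi(x+2t)-\tfrac12\chi(x-t)-\tfrac12\chi(x+t).$$

With $a=\rho/(4m)$, define
$$\psi_1(x)=\int_{\mathbb R}\Big(\frac{\sin^2\xi}{\xi}\Big)^m\cos(\xi x/a)\,\mathrm d\xi\Big/\int_{\mathbb R}\Big(\frac{\sin^2\xi}{\xi}\Big)^m\mathrm d\xi.$$
This is a multiple of the $m$th derivative of the $2m$-fold convolution of the uniform density on $[-a,a]$. Hence it is supported in $[-\rho/2,\rho/2]$ and is orthogonal to all polynomials of degree less than $m$. Also $|\psi_1|\le\psi_1(0)=1$.

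Since $\sin^2\xi/\xi\ge1/2$ on $[1,1.4]$, the denominator is at least $0.8\cdot2^{-m}$. Splitting the differentiated numerator at $|\xi|=2$ gives $|\psi_1^{(j)}|\le6(2/a)^j$ for $j\le m-2$.

Fix a smooth $\psi_2:\mathbb R^{d-1}\to[0,1]$, supported in the ball of radius $r/2$, with $\psi_2(o)=1$. This factor is omitted if $d=1$. For $0\le\sigma\le1$ put
$$\psi(y)=\tfrac12a^s\psi_1(y_1-t_1)\psi_2(y'-t'),\qquad G_\sigma(y)=G_0(y)+\sigma\psi(y)+\sigma\psi(-y).$$
The function $\psi$ is supported in $B(t,r)$, where $G_0=1/2$. Its derivatives of order $j\le\lceil s\rceil$ are $O(a^{s-j})$, so its $C^s$ norm is bounded. Thus $(\beta,G_\sigma)$ satisfies $H(s,L_0)$ for a suitable $L_0$, and $e\beta\int(1-G_\sigma)\le1/2$. For $c$ small enough, $G_1(t)-G_0(t)=a^s/2\ge\varepsilon$.

The hard cores give the identity
$$G_\sigma(x)G_\sigma(x-y)=G_0(x)G_0(x-y),\qquad x\in\mathbb R^d,\ y\in B(t,r).\tag{4.1}$$
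Indeed, if one of $x$ and $x-y$ lies in $B(\pm t,r)$, the other lies in $B(o,2r)$ or $B(\pm2t,2r)$, and both sides vanish. Otherwise the factors agree.

*Step 2: finite volume.* Let $\Delta=\Lambda_{3n+1}$, which has volume $3^dV$. For a function $h$ of the data with $0\le h\le1$, put
$$\Xi_\sigma(h)=\sum_{k\ge0}\frac{\beta^k}{k!}\int_{\Delta^k}h\,W_\sigma.$$
Let $\lambda_0$ be the conditional intensity of $(\beta,G_0)$. Differentiating one bond and using (4.1), we obtain $\partial_\sigma\Xi_\sigma(h)=\Xi_\sigma(h^*)$, where
$$h^*(\mathbf x)=\iint_{u,\,u+y\in\Delta}\psi(y)\,h(\mathbf x\cup\{u,u+y\})\,\lambda_0(u,\mathbf x)\lambda_0(u+y,\mathbf x)\,\mathrm du\,\mathrm dy.$$
If $W_\sigma(\mathbf x)\ne0$, the points of $\mathbf x$ are $2r$-separated. Locally in $u$, only a bounded number of factors of $\lambda_0(u,\mathbf x)$ then differ from $1$. Leibniz's rule gives $|\partial_1^j\lambda_0(u,\mathbf x)|\le\beta(Cm)^j$ for $j\le m$.

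Fix $u'$, $y'$ and the two cells containing $u$ and $u+y$, so that $h$ is constant. The interval $|y_1-t_1|\le\rho/2$ contains no multiple of $q$. On it, the admissible values of $u_1$ either form the empty set throughout, or form an interval with one fixed endpoint and one endpoint of the form $\text{const}-y_1$.

Parametrize this interval affinely by $[0,1]$. The Jacobian is affine in $y_1$. Both $u_1$ and $u_1+y_1$ become affine in $y_1$, with slopes in $[-1,1]$. Expand the product of the two intensities in $y_1$ around $t_1$, up to degree $m-2$. The Taylor polynomial times the Jacobian has degree less than $m$, so it integrates to zero against $\psi_1$. The remainder is at most
$$\beta^2\frac{(Cm\rho)^{m-1}}{(m-1)!}\le C\rho^{(m-1)/2}\le CV^{-3},$$
provided $\rho_0$ is small enough.

Summing over the cells and integrating gives $|h^*|\le CV^{-2}$. This also holds for $h=1$, so
$$\big|\partial_\sigma\big(\Xi_\sigma(h)/\Xi_\sigma(1)\big)\big|\le CV^{-2}.$$
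The laws of the data under the two free laws in $\Delta$ are therefore at distance $O(V^{-2})$.

*Step 3: infinite volume.* Fix $\sigma\in\{0,1\}$. In (2.5), take the function $a(\cdot)$ constant on each cell of $\Lambda_n$ and equal to $1$ elsewhere. This expresses the logarithm of the generating function of the data as a power series.

Enlarging $\Delta$ adds only clusters that meet both $\Lambda_n$ and the complement of $\Lambda_{3n+1}$. These have $k\ge V^{1/d}/R$. By (2.4), the absolute values of the added coefficients sum to at most
$$2\beta V\sum_{k\ge V^{1/d}/R}\frac{(k+1)^{k-1}}{k!}(\beta M)^k\le4e\beta V2^{-V^{1/d}/R}=:\delta.$$
The $\ell^1$ norm of the coefficients is submultiplicative, and it equals $1$ for a probability generating function. So the law of the data changes by at most $e^\delta-1$, and this persists as $\Delta\uparrow\mathbb R^d$.

Together with Step 2, this gives total variation distance at most $1/V$ for large $V$. Finally, every estimator satisfies
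$$\mathrm E_0|\widehat G-G_0(t)|+\mathrm E_1|\widehat G-G_1(t)|\ge\varepsilon(1-1/V).\qquad\square$$

### 4.2 Proof of Theorem 3.2

*Proof.* Write $\mathcal Lf(\zeta)=\int f(x)e^{\zeta\cdot x}\mathrm dx$ for $\zeta\in\mathbb C^d$, and $\varphi=\mathcal LF$. Since $F$ is even, $\varphi(\theta)\ge M$ for real $\theta$.

Call a connected graph on $\{0,\dots,k\}$ a *link* from $0$ to $k$ if it stays connected when $0$ is deleted. Call a link *irreducible* if none of $1,\dots,k-1$ separates $0$ from $k$. Let $U^{\rm link}$ and $U^{\rm irr}$ be the total weights of these two classes. For $k\ge1$ put
$$u_k(x)=\frac1{(k-1)!}\int U(o,x_1,\dots,x_{k-1},x)\,\mathrm dx_1\cdots\mathrm dx_{k-1}.$$
Define $v_k$ from $U^{\rm link}$ and $f_k$ from $U^{\rm irr}$ in the same way. These functions have compact support, and $u_1=v_1=f_1=F$.

**Lemma 1.** *We have $v_k\ge0$ and*
$$u_k=v_k+\sum_{j=1}^{k-1}\frac1j\Big(\int u_j\Big)v_{k-j},\qquad v_k=f_k+\sum_{j=1}^{k-1}f_j*v_{k-j}.\tag{4.2}$$
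*Moreover, for $\theta\in\mathbb R^d$,*
$$\int|f_k(x)|e^{\theta\cdot x}\mathrm dx\le160^k\varphi(\theta)^{\lceil k/2\rceil}M^{\lfloor k/2\rfloor}.\tag{4.3}$$

*Proof.* Summing over the nonempty set of edges at $0$ gives
$$U^{\rm link}=U(x_1,\dots,x_k)\Big(1-\prod_{j=1}^k(1-F_{0j})\Big).$$
By (2.4), this lies between $0$ and the sum of $\prod F_{ab}$ over the trees that are links.

Weights multiply when graphs are glued at one vertex. A connected graph splits uniquely into a link from $0$ to $k$ and a connected graph attached at $0$. The link consists of $0$ and the component of $k$ after deletion of $0$. This gives the first identity in (4.2).

A link can be cut at a separating vertex $a$ into a link from $0$ to $a$ and a link from $a$ to $k$. The second consists of $a$ and the component of $k$ after deletion of $a$. Cutting at the first separating vertex gives the second identity. In both cases the factorials account for the distribution of the labels.

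For (4.3) we show that
$$|U^{\rm irr}|\le20^k\sum_{\mathcal T:\ \operatorname{dist}_{\mathcal T}(0,k)\le\lceil k/2\rceil}\ \prod_{ab\in\mathcal T}F_{ab}.\tag{4.4}$$
Both $U^{\rm irr}$ and the right side are affine in each $F_{ab}\in[0,1]$. We may therefore assume that $(F_{ab})$ is the adjacency matrix of a graph $\Gamma$. We may also assume that $\Gamma$ contains a spanning irreducible link, since otherwise $U^{\rm irr}=0$.

By inclusion–exclusion, $U^{\rm irr}$ is a signed sum over links with a marked set of separating vertices, that is, over concatenations of links. Bound each factor $U^{\rm link}$ by its sum over trees. The trees concatenate to a spanning tree with a marked set of separating vertices, and these determine the pieces. Hence $|U^{\rm irr}|$ is at most $2^k$ times the number of spanning trees of $\Gamma$.

By Menger's theorem, $0$ and $k$ are adjacent or are joined by two internally disjoint paths. So a shortest path $P$ between them in $\Gamma$ has length at most $\lceil k/2\rceil$. Every vertex has at most three neighbours on $P$. The degrees along $P$ thus sum to at most $6k$, and their product is at most $e^{6k/e}\le10^k$.

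The path from $0$ to $k$ in a uniform spanning tree has the law of the loop erasure of simple random walk from $0$ stopped at $k$ ([16]). This walk follows $P$ with probability at least $10^{-k}$. So at least that fraction of the spanning trees contain $P$, which proves (4.4).

Now integrate (4.4) against $e^{\theta\cdot x_k}$, with $x_0=o$. A tree with $\operatorname{dist}_{\mathcal T}(0,k)=j$ contributes $\varphi(\theta)^jM^{k-j}$. Since $(k+1)^{k-1}/(k-1)!\le e^{k+1}\le8^k$, we obtain (4.3). $\square$

Suppose that $M>0$ and that $\theta\in\mathbb R^d$ satisfies $\varphi(\theta)\ge10^{10}M$. Put $\eta=10^8M/\varphi(\theta)\le0.01$. For $\operatorname{Re}\zeta=\theta$, (4.2) gives the identity of power series
$$1+\sum_{k\ge1}\mathcal Lv_k(\zeta)\frac{y^k}{\varphi(\theta)^k}=\frac1{D_\zeta(y)},\qquad D_\zeta(y)=1-\sum_{k\ge1}\mathcal Lf_k(\zeta)\frac{y^k}{\varphi(\theta)^k}.\tag{4.5}$$
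By (4.3),
$$\Big|D_\zeta(y)-1+y\frac{\varphi(\zeta)}{\varphi(\theta)}\Big|\le\sum_{k\ge2}320^k\Big(\frac M{\varphi(\theta)}\Big)^{\lfloor k/2\rfloor}\le\eta,\qquad|y|\le2.\tag{4.6}$$

**Lemma 2.** *For such $\theta$, the function $D_\theta$ has exactly one zero $y_*$ in $|y|\le2$. It is real, and $|y_*-1|\le\eta$. With $z(\theta)=y_*/\varphi(\theta)$,*
$$|z(\theta)^{-1}-\varphi(\theta)|\le2\cdot10^8M,\qquad\mathcal Lv_k(\theta)=r(\theta)z(\theta)^{-k}\big(1+O(0.6^k)\big),\tag{4.7}$$
*where $1/2\le r(\theta)\le2$ and the implied constant is absolute.*

*Proof.* By (4.6), Rouché's theorem compares $D_\theta$ with $1-y$ and gives one simple zero. It is real because the coefficients are real. The bounds on $y_*-1$ and $z^{-1}-\varphi$ follow from (4.6). Cauchy's estimate gives $|D_\theta'(y_*)+1|\le2\eta$, and $|D_\theta|\ge1-\eta$ on $|y|=2$. By the residue theorem, the $k$th Taylor coefficient of $1/D_\theta$ is $-y_*^{-k-1}/D_\theta'(y_*)+O(2^{-k})$. $\square$

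We now express $z(\theta)$ through the counts. Put
$$\omega_\theta(x)=q^{-d}\sum_ie^{q\theta\cdot i}|Q_o\cap(Q_i-x)|,\qquad A_k(\theta)=\int v_k\omega_\theta,\qquad B_k(\theta)=\int u_k\omega_\theta.$$
Note that $\omega_o=1$. Translation invariance and (4.2) give
$$\begin{aligned}B_k(\theta)&=\frac{q^{-d}}{(k-1)!}\sum_{i_1,\dots,i_k}e^{q\theta\cdot i_k}\int_{Q_o\times Q_{i_1}\times\dots\times Q_{i_k}}U,\\ A_k(\theta)&=B_k(\theta)-\sum_{j=1}^{k-1}\frac{B_j(o)}jA_{k-j}(\theta).\end{aligned}\tag{4.8}$$
Only cells within distance $kR$ of $Q_o$ contribute. By (2.4), $A_k(\theta)$ is therefore a polynomial in the $w_G(I)$, $I\in\mathscr I_k$.

Take a common range $R$ for the two models. By (2.2) and (2.3), the law of the counts determines every $\beta^{|I|}w_G(I)$. Tuples of length one give $\beta$. Hence the law determines all $A_k(\theta)$, including $M=A_1(o)$. If $M=0$, both interaction functions equal $1$ almost everywhere, so assume $M>0$.

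The function $\omega_\theta(x)e^{-\theta\cdot x}$ is bounded above and below by positive constants, and $v_k\ge0$. So Lemma 2 gives $A_k(\theta)^{1/k}\to1/z(\theta)$ whenever $\varphi(\theta)\ge10^{10}M$.

Fix a unit vector $\mathbf e$. Both $\varphi(x\mathbf e)$ and $\widetilde\varphi(x\mathbf e)$ tend to infinity as $x\to\pm\infty$. Thus $z(x\mathbf e)=\widetilde z(x\mathbf e)$ for large $|x|$, and (4.7) shows that $\zeta\mapsto(\varphi-\widetilde\varphi)(\zeta\mathbf e)$ is bounded on the real axis. This function is entire of exponential type and is also bounded on the imaginary axis. By the Phragmén–Lindelöf principle in each quadrant it is bounded, hence constant. It vanishes by the Riemann–Lebesgue lemma. As $\mathbf e$ is arbitrary, $F$ and $\widetilde F$ have the same Fourier transform. $\square$

### 4.3 Proof of Theorem 3.3

*Proof.* Constants now depend only on $d,q,R,s,L,\kappa,t_0$. The main step is a quantitative form of Theorem 3.2.

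**Proposition 1.** *There is $C_1$ with the following property. If $k\ge C_1$, and two pairs satisfying $H(s,L)$ obey*
$$\max_{I\in\mathscr I_k}\big|\beta^{|I|}w_G(I)-\widetilde\beta^{|I|}w_{\widetilde G}(I)\big|\le k^{-C_1k},\tag{4.9}$$
*then $|G(t)-\widetilde G(t)|\le C_1k^{-\kappa s}$ for all $\|t\|\ge t_0$.*

*Proof of Proposition 1.* Fix a unit vector $\mathbf e$. All estimates will be uniform in $\mathbf e$, and those stated for $G$ also hold for $\widetilde G$.

*Step 1: exponential accuracy at moderate tilts.* Let $\xi\in(2\pi/q)\mathbb Z^d\setminus\{o\}$ and $\vartheta\in\mathbb R$. For a small constant $\gamma>0$, independent of $\xi$ and $\vartheta$, the set
$$\{u\in B(o,R):\ |u\cdot\mathbf e|\le\gamma\ \text{ or }\ 1-\cos(\xi\cdot u-\vartheta)\le\gamma\}$$
has volume at most $1/(4L)\le M/4$. Since $F\le1$ is even, it has mass at least $M/4$ outside this set in the half-space $u\cdot\mathbf e>0$. Take $\vartheta$ to be the argument of $\varphi(x\mathbf e+\mathrm i\xi)$. For $x\ge0$ we get
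$$\varphi(x\mathbf e)\ge\tfrac M4e^{\gamma x},\qquad\varphi(x\mathbf e)-|\varphi(x\mathbf e+\mathrm i\xi)|\ge\tfrac M4\gamma e^{\gamma x}.\tag{4.10}$$

Put $\Theta(x)=160\,\varphi(x\mathbf e)^{2/3}M^{1/3}$. By (4.10) there is a constant $x_0$ such that, for $x\ge x_0$ and $\theta=x\mathbf e$,
$$\varphi(\theta)\ge\max(4,10^{10}M),\qquad\frac{|\varphi(\theta+\mathrm i\xi)|}{\varphi(\theta)}\le1-4\eta,\qquad\frac{8\Theta(x)}{\varphi(\theta)}\le e^{-\gamma x/4}\le\frac12.\tag{4.11}$$

Let $x\in[x_0,2x_0]$, so that $\eta$ is bounded below. By (4.6) and (4.11), $|D_{\theta+\mathrm i\xi}|\ge\eta$ on $|y|\le1+2\eta$. Cauchy's estimate in (4.5) and the bound $y_*\le1+\eta$ give
$$|\mathcal Lv_j(\theta+\mathrm i\xi)|\le\eta^{-1}\varphi(\theta)^j(1+2\eta)^{-j}\le Ce^{-cj}z(\theta)^{-j}.$$

The periodic function $\omega_\theta(u)e^{-\theta\cdot u}$ has the Fourier series $\sum_{l\in\mathbb Z^d}\alpha_le^{2\pi\mathrm il\cdot u/q}$, where
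$$\alpha_l=\prod_{a=1}^d\left(\frac{\sinh(q\theta_a/2+\mathrm i\pi l_a)}{q\theta_a/2+\mathrm i\pi l_a}\right)^2,\qquad\alpha_o\ge1,\qquad\sum_l|\alpha_l|\le C.$$
Together with Lemma 2, this yields
$$A_j(\theta)=\alpha_or(\theta)z(\theta)^{-j}\big(1+O(e^{-cj})\big).\tag{4.12}$$

Let $\delta$ be the left side of (4.9). Tuples of length one give $|\beta-\widetilde\beta|\le C\delta$, and then $|w_G(I)-w_{\widetilde G}(I)|\le C^k\delta$ on $\mathscr I_k$. For $j\le k$, formulas (2.4) and (4.8) express $B_j$ as a sum of at most $k^{Ck}$ products, with coefficients at most $k^{Ck}$. Hence $|B_j-\widetilde B_j|\le k^{Ck}\delta$, both at $\theta$ and at $o$.

Since $0\le A_j\le B_j\le C^j$, the recursion in (4.8) gives $|A_j-\widetilde A_j|\le k^{Ck}\delta$. This is at most $k^{-k}$ if $C_1$ is large. Comparing the ratios $A_{k-1}/A_k$ in (4.12), we conclude that for large $k$,
$$|z(x\mathbf e)-\widetilde z(x\mathbf e)|\le e^{-ck},\qquad x_0\le x\le2x_0.\tag{4.13}$$

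*Step 2: continuation to large tilts.* In this step $\zeta\in\mathbb C$, and we omit $\mathbf e$ from the arguments. The function $z$ need not extend holomorphically to a half-plane, so we approximate it by quotients of entire functions.

By (4.3), $|\mathcal Lf_j(\zeta)|\le\Theta^j$ for $j\ge2$, where $\Theta=\Theta(\operatorname{Re}\zeta)$. For $|w|\le1/(8\Theta)$, Rouché's theorem shows that the equation
$$y=1-\sum_{j\ge2}\mathcal Lf_j(\zeta)(wy)^j$$
has exactly one root in $|y-1|<1/2$. This root is holomorphic in $w$; write it as $\sum_{j\ge0}y_j(\zeta)w^j$. Each $y_j$ is a polynomial in $\mathcal Lf_2,\dots,\mathcal Lf_j$, hence entire. Cauchy's estimate gives $|y_j|\le(8\Theta)^j$.

For real $\zeta=x\ge x_0$ and $w=1/\varphi(x)$, the root is $y_*$. Put
$$Z_m=\sum_{j<m}y_j\varphi^{-j-1},\qquad E_m=(\varphi\widetilde\varphi)^m(Z_m-\widetilde Z_m),\qquad\mathcal H(x)=\log\big(\varphi(x)\widetilde\varphi(x)\big).$$
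The function $E_m$ is entire. The function $\mathcal H$ is convex, with $0\le\mathcal H'\le2R$ on $[0,\infty)$. Summing geometric series and using (4.11), we get for $x\ge x_0$ and $\operatorname{Re}\zeta\ge x_0$
$$|z-Z_m|(x)+|\widetilde z-\widetilde Z_m|(x)\le e^{-\gamma mx/4},\qquad|E_m(\zeta)|\le e^{m\mathcal H(\operatorname{Re}\zeta)}.\tag{4.14}$$

**Lemma 3.** *Let $x\ge x_0$, $r>0$, $T\ge2$ and $p\ge\gamma x+50T$. Suppose that*
$$\mathcal H'(x+2Tr)-\mathcal H'(x)\le\frac{\gamma x}{200\,T^2r}.$$
*If $|z-\widetilde z|\le e^{-p}$ on $[x,x+r]$, then $|z-\widetilde z|\le e^{-p/(10T)}$ on $[x,x+Tr]$.*

*Proof.* Take $m=\lceil4p/(\gamma x)\rceil\le8p/(\gamma x)$. The affine function $\ell(x')=\mathcal H(x)+\mathcal H'(x+2Tr)(x'-x)$ dominates $\mathcal H$ on $[x,x+2Tr]$, and $m(\ell-\mathcal H)\le p/(24T)$ on $[x,x+Tr]$. By (4.14), the subharmonic function
$$\Psi(w)=\log|E_m(x+rw)|-m\,\ell(x+r\operatorname{Re}w)$$
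is at most $0$ on the strip $0\le\operatorname{Re}w\le2T$, and at most $-(p-\log2)$ on $[0,1]$.

Let $h(w)=\operatorname{Re}(w-\sqrt{w^2-1})$, with the branch that vanishes at infinity. It is harmonic and bounded by $1$ on the strip slit along $[0,1]$. It vanishes on the left side of the strip, is at most $1/(4T-1)\le1/(3T)$ on the right side, and is at least $1/(2T)$ on $[1,T]$.

The maximum principle for subharmonic functions bounded above gives $\Psi\le-(p-\log2)(h-\frac1{3T})$. Thus $\Psi\le-(p-\log2)/(6T)$ on $[1,T]$, and $|Z_m-\widetilde Z_m|\le2e^{-p/(8T)}$ on $[x+r,x+Tr]$. By (4.14), $|z-\widetilde z|\le3e^{-p/(8T)}\le e^{-p/(10T)}$ there. $\square$

Choose $\kappa'\in(\kappa,1/2)$, and then $T\ge5$ so large that $\epsilon=\log20/\log T$ satisfies $\kappa'(2+\epsilon)<1$. Put $K=k^{\kappa'}$ and $x_j=T^jx_0$. Starting from (4.13), we extend a bound $|z-\widetilde z|\le e^{-p}$ from $[x_0,2x_j]$ to $[x_0,2x_{j+1}]$. There are two cases.

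- Suppose $\mathcal H'((4T+1)x_j)-\mathcal H'(x_j)\le\gamma/(800T^2)$. Apply Lemma 3 with $x=r=x_j$ and with $2T$ in place of $T$. This divides $p$ by $20T$.
- Otherwise, apply Lemma 3 repeatedly with $2$ in place of $T$ and $r=x_j\min\{1,\gamma/(1600R)\}$. The condition on $\mathcal H'$ is then automatic. A bounded number of applications suffices, so $p$ is divided by a constant.

The second case occurs for a bounded number of $j$. Indeed, $\mathcal H'$ increases by at most $2R$ in total, and each point lies in at most two of the intervals $[x_j,(4T+1)x_j]$.

Until $[x_0,K]$ is covered, $p$ therefore stays above $ckK^{-1-\epsilon}$. The ratio of this quantity to $K$ tends to infinity, so all the applications are legitimate for large $k$. Since $1/z\le Ce^{RK}$ on $[x_0,K]$, we obtain $|1/z-1/\widetilde z|\le1$ there. Put $\Phi=\varphi-\widetilde\varphi$, again as a function on $\mathbb C^d$. By (4.7), and trivially for $\|\theta\|\le x_0$,
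$$|\Phi(\theta)|\le C\qquad\text{for all }\theta\in\mathbb R^d\text{ with }\|\theta\|\le K.\tag{4.15}$$

*Step 3: inversion.* We use a standard estimate of harmonic measure. Suppose a subharmonic function is at most $0$ on the diameter of a half-disc of radius $r$ centred at $0$, and at most $A\ge0$ on its arc. Then it is at most $2A|w|/r$ at $w$. For a quarter-disc, squaring the variable gives the bound $2A|w|^2/r^2$.

We have $|\Phi(\zeta)|\le Ce^{R\|\operatorname{Re}\zeta\|}$. Combining this with (4.15) in the four quarter-discs of radius $K$ gives
$$|\Phi(w\mathbf e)|\le Ce^{2R|w|^2/K},\qquad w\in\mathbb C.$$
For $|w|\ge K$ this follows directly from the first bound.

Let $\Phi_j$ be the homogeneous part of degree $j$ of $\Phi$. On the real unit ball, $|\Phi_j|\le Cr^{-j}e^{2Rr^2/K}$ for every $r>0$. For $\zeta=a+\mathrm ib$, the number $\Phi_j(\zeta/2)$ is a Fourier coefficient of $\vartheta\mapsto\Phi_j(a\cos\vartheta+b\sin\vartheta)$. Hence $|\Phi_j(\zeta)|\le C(2\|\zeta\|/r)^je^{2Rr^2/K}$. Taking $r=4\|\zeta\|$ and summing over $j$,
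$$|\Phi(\zeta)|\le Ce^{32R\|\zeta\|^2/K},\qquad\zeta\in\mathbb C^d.$$

Now let $\|t\|\ge t_0$, $\mathbf e=t/\|t\|$ and $r=t_0K/(512R)$. For real $\xi$ with $\|\xi\|\le r$, the function $w\mapsto\Phi(w\mathbf e+\mathrm i\xi)$ is bounded by $C$ on the imaginary axis. The half-disc estimate gives
$$|\Phi(x\mathbf e+\mathrm i\xi)|\le Ce^{256Rxr/K}=Ce^{xt_0/2},\qquad0\le x\le r.\tag{4.16}$$

Let $\phi$ be a polynomial times the standard Gaussian density, with integral $1$ and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $\phi_b=b^{-d}\phi(\cdot/b)$. Then $(F-\widetilde F)*\phi_b$ differs from $F-\widetilde F$ by at most $Cb^s$.

Take $x=(\log K)^2$ and $b=(\log K)^2/K$. For $\zeta=x\mathbf e+\mathrm i\xi$ we have $|\mathcal L\phi(b\zeta)|\le Ce^{-b^2\|\xi\|^2/4}$. Apply Fourier inversion, split the integral at $\|\xi\|=r$, and use (4.16):
$$\begin{aligned}|(F-\widetilde F)*\phi_b(t)|&=(2\pi)^{-d}\Big|\int\Phi(\zeta)\,\mathcal L\phi(b\zeta)\,e^{-\zeta\cdot t}\,\mathrm d\xi\Big|\\&\le Cb^{-d}\big(e^{-xt_0/2}+e^{Rx-b^2r^2/8}\big).\end{aligned}$$
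The right side decays faster than any power of $K$. Hence $|G(t)-\widetilde G(t)|\le Cb^s\le Ck^{-\kappa s}$, which proves Proposition 1. $\square$

We return to the estimator. For its value of $k$, we have $k^{Ck}=V^{o(1)}$ for every constant $C$. In particular $\#\mathscr I_k=V^{o(1)}$ and $J=V^{1-o(1)}$.

By (2.3), the $J$ translates of $Y_I-\beta^{|I|}w_G(I)Y_I^0$ are centred and orthogonal, because the corresponding translates of $\Delta_I$ are disjoint. They are bounded by $k^{Ck}$. Chebyshev's inequality and a union bound give
$$\mathbb P\big(S_n(\beta,G)>V^{-1/4}\big)\le V^{-1/2+o(1)}.$$

Since $|\Delta_I|\le Ck$, (2.2) shows that $J\bar Y_I^0$ stochastically dominates a binomial variable with parameters $J$ and $e^{-Ck}$. Thus $\min_I\bar Y_I^0\ge e^{-Ck}/2$ outside an event of probability at most $V^{-1+o(1)}$.

Outside these two exceptional events, $S_n(\widehat\beta_n,\widehat G_n)\le2V^{-1/4}$, and therefore
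$$\max_{I\in\mathscr I_k}\big|\beta^{|I|}w_G(I)-\widehat\beta_n^{|I|}w_{\widehat G_n}(I)\big|\le6e^{Ck}V^{-1/4}.$$
This implies (4.9) for large $V$. Apply Proposition 1 with an exponent in $(\kappa,1/2)$, which absorbs the powers of $\log\log V$. On the exceptional events the error is at most $1$, and their probability is negligible compared with $(\log V)^{-\kappa s}$. $\square$
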